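\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{A Counting Proof of Supermodularity for\\
Active Graph-based Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active graph-based semi-supervised learning (AG-SSL), noisy labels are
requested at a few nodes of a graph and used to estimate the labels of all
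nodes. Chen and Wei proved that the mean squared error is supermodular in the
sampling set whenever the regularizer is a possibly singular Stieltjes matrix.
This paper derives their theorem from the scalar geometric series. Expanding
around the fully sampled precision matrix shows that the error is the total
weight of the words that avoid the sampling set, for fixed non-negative
weights. Supermodularity is then an inclusion between two sets of words. The
proof needs no inverse-positivity theorem, rank-one update formula or
differentiation, and it covers singular regularizers of every rank without a
separate case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Semi-supervised learning on a graph estimates the labels of all nodes from the
labels of a few, on the premise that neighboring nodes are alike. In the active
version (AG-SSL), the learner also decides which labels to request. Chen and
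Wei \cite{chenwei} studied this decision for a Gaussian prior and noisy labels.
Their main theorem states that the mean squared error is a supermodular
function of the sampling set if the prior precision is a Stieltjes matrix, such
as a normalized or unnormalized graph Laplacian. It follows that greedy
sampling is near-optimal.

Several proofs of this theorem and its relatives are available. The original
one compares rank-one updates of the posterior covariance. Mackin and Patterson
\cite{mackin} treated Laplacians by combining such an update with a derivative,
and Mai and Abed \cite{mai} obtained an element-wise version for directed
Laplacians. The simplest earlier proof known to us appears in recent work of
Itkin \cite[App.~D]{itkin} and of Jain, Seth and Tomar
\cite[Sec.~3.1]{jain}. For a non-singular prior, it uses a Neumann series to
show that the covariance is element-wise non-negative, differentiates the
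covariance twice, and integrates. For \emph{noiseless} labels, the error is the
trace of the inverse of a principal submatrix. Its supermodularity is proved in
\cite{friedland,mahalanabis,ma}. In particular, Friedland and Gaubert
\cite[Thm.~3 and Lemma~4]{friedland} expand the inverse in a series and count
the closed walks that stay inside the submatrix; Colbrook
\cite[Thm.~3.1]{colbrook} gives a concise account of their argument. Walk
expansions of Gaussian covariances are also developed in \cite{malioutov}.

In this paper we show that the series alone proves the noisy theorem. The idea
of expanding and counting is that of Friedland and Gaubert. It does not apply
as it stands, because a noisy label deletes no row or column, and walks can
still pass through sampled nodes. The step added here is to start from the
precision matrix in which \emph{every} node is sampled. Withholding a label
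then adds one non-negative summand to the ratio of the series, and the sampling
set merely decides which terms of a fixed non-negative sum are present. The
whole proof consists of Lemma~\ref{lem:words} and Theorem~\ref{thm:main}, and
it uses none of the results cited above.

\section{Problem formulation}
\label{sec:prob}

Let $\cV=\{1,\dots,n\}$ be the set of nodes, $\bI$ the identity matrix and
$\be_v$ its $v$th column. A matrix is called \emph{non-negative} if all its
entries are. As in \cite{chenwei}, a (possibly singular) \emph{Stieltjes
matrix} is a real symmetric positive semidefinite matrix with no positive entry
off the diagonal.

The labels $\bx\in\mathbb{R}^n$ have a Gaussian prior, possibly improper, whose
precision $\bOmega_0$ is a Stieltjes matrix. Sampling a node reveals its label
up to independent Gaussian noise of variance $\sigma^2>0$. This is the case
$\bC=\bI$ of the measurement model in \cite{chenwei}, for which their theorem
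is stated. After the nodes of $\cS\subseteq\cV$ are sampled, the posterior
precision and the minimum mean squared error are
\begin{equation}\label{eqn:objective}
\bOmega(\cS)=\bOmega_0+\frac{1}{\sigma^2}\sum_{v\in\cS}\be_v\be_v^T,
\qquad
f(\cS)=\tr\bOmega(\cS)^{-1},
\end{equation}
where $f(\cS)=+\infty$ for singular $\bOmega(\cS)$. AG-SSL seeks a set of
prescribed size $s$ with the least error. Chen and Wei assume that $\bOmega_0$
has rank at least $n-1$ and that $\bOmega(\cS)$ is invertible for all non-empty
$\cS$. Our proof of supermodularity needs neither assumption.

We call $f$ \emph{supermodular} if
\begin{equation}\label{eqn:super}
f(\cS)+f(\cT)\le f(\cS\cup\cT)+f(\cS\cap\cT)
\qquad\text{for all }\cS,\cT\subseteq\cV.
\end{equation}
This form involves no subtraction, so it allows infinite values. The form used
in \cite{chenwei} is
\begin{equation}\label{eqn:returns}
\delta_v(\cS)\ge\delta_v(\cT)
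\qquad\text{for }\cS\subseteq\cT,\ v\notin\cT,
\end{equation}
where $\delta_v(\cS)=f(\cS)-f(\cS\cup\{v\})$, taken to be $+\infty$ for
singular $\bOmega(\cS)$. It follows from \eqref{eqn:super}: when $\bOmega(\cS)$
is invertible, $f$ is finite on all supersets of $\cS$, and \eqref{eqn:returns}
is \eqref{eqn:super} for the pair $\cS\cup\{v\}$, $\cT$.

\section{Main Results}

\subsection{Properties of objective function}
\label{sec:properties}

Put $c=\tr\bOmega(\cV)>0$ and
\[
\bP_0=\bI-\frac{\bOmega(\cV)}{c},
\qquad
\bP_v=\frac{\be_v\be_v^T}{c\,\sigma^2}\quad(v\in\cV).
\]
A \emph{word} is a finite sequence $w=(v_1,\dots,v_k)$, $k\ge0$, of letters
from $\{0,1,\dots,n\}$. Its \emph{weight} is
$\mu(w)=c^{-1}\tr(\bP_{v_1}\cdots\bP_{v_k})$, the empty product being $\bI$.
The weight of a set of words is the sum of their weights. Let $\cW(\cS)$ be the
set of words with no letter in $\cS$.

\begin{lemma}\label{lem:words}
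All weights are non-negative, and $f(\cS)=\mu(\cW(\cS))$ for every
$\cS\subseteq\cV$.
\end{lemma}
\begin{proof}
Each $\bOmega(\cS)$ is positive semidefinite with trace at most $c$, so its
diagonal entries and its eigenvalues lie in $[0,c]$. Since $\bOmega(\cV)$ has
no positive entry off the diagonal, $\bP_0$ is non-negative. So are
$\bP_1,\dots,\bP_n$, and hence so are the weights.

For $\lambda\in[0,c]$ we have $c/\lambda=\sum_{k\ge0}(1-\lambda/c)^k$, both
sides being $+\infty$ at $\lambda=0$. Summing over the eigenvalues of
$\bOmega(\cS)$ gives
\begin{equation}\label{eqn:series}
f(\cS)=\frac1c\sum_{k\ge0}\tr\Bigl(\bI-\frac{\bOmega(\cS)}{c}\Bigr)^{k}
=\frac1c\sum_{k\ge0}\tr\Bigl(\bP_0+\sum_{v\in\cV\setminus\cS}\bP_v\Bigr)^{k}.
\end{equation}
Multiplying out the powers yields one term $\mu(w)$ for each $w\in\cW(\cS)$.
\end{proof}

\begin{cor}\label{cor:monotone}
If $\cS\subseteq\cT$, then $f(\cS)\ge f(\cT)$.
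\end{cor}
\begin{proof}
We have $\cW(\cS)\supseteq\cW(\cT)$.
\end{proof}

The main theorem, \cite[Thm.~3]{chenwei}, follows in the same way.

\begin{theorem}[Chen and Wei]\label{thm:main}
For every possibly singular Stieltjes matrix $\bOmega_0$ and every
$\sigma^2>0$, the function $f$ in \eqref{eqn:objective} is supermodular.
\end{theorem}
\begin{proof}
A word avoids both $\cS$ and $\cT$ exactly when it avoids $\cS\cup\cT$, and a
word that avoids either of them avoids $\cS\cap\cT$. By Lemma~\ref{lem:words},
\[
f(\cS)+f(\cT)
=\mu\bigl(\cW(\cS)\cap\cW(\cT)\bigr)+\mu\bigl(\cW(\cS)\cup\cW(\cT)\bigr)
\le f(\cS\cup\cT)+f(\cS\cap\cT).\qedhere
\]
\end{proof}

Thus AG-SSL is a weighted covering problem. Sampling $v$ removes the remaining
words that contain the letter $v$, and the more nodes have been sampled, the
fewer such words remain.

\subsection{Greedy AG-SSL Algorithm}

The algorithm of \cite{chenwei} starts from $\cS_0=\varnothing$ and forms
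$\cS_{j+1}$ by adding to $\cS_j$ a new node that makes $f$ smallest. For
completeness we recover its guarantee by the standard argument of Nemhauser,
Wolsey and Fisher \cite{nemhauser}.

\begin{cor}
Let $\cS^*$ minimize $f$ among the sets of size $s$, where $1\le s\le n$. If
$f(\cS_1)$ is finite, as it is under the assumptions of \cite{chenwei}, then
\[
f(\cS_s)-f(\cS^*)\le\Bigl(1-\frac1s\Bigr)^{s-1}\bigl(f(\cS_1)-f(\cS^*)\bigr).
\]
\end{cor}
\begin{proof}
Let $g_j=f(\cS_j)-f(\cS^*)$. For $1\le j<s$, Corollary~\ref{cor:monotone},
inequality \eqref{eqn:returns} and the greedy choice give, in turn,
\[
g_j\le f(\cS_j)-f(\cS_j\cup\cS^*)
\le\sum_{v\in\cS^*\setminus\cS_j}\delta_v(\cS_j)
\le s\,(g_j-g_{j+1}).
\]
Hence $g_{j+1}\le(1-1/s)g_j$, and the bound follows by induction.
\end{proof}

\section{Comparison with Earlier Proofs}

\subsection{Comparative Methods}

We compare Section~\ref{sec:properties} with three earlier routes to the noisy
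theorem.

\smallskip\noindent
\textbf{Rank-one updates \cite{chenwei}:} The matrix inversion lemma expresses
$\delta_v(\cS)$ as a quotient. After a second update, the difference of two
such quotients is regrouped into inner products. Their signs come from the
inverse-positivity of Stieltjes matrices, applied to three different sampling
sets. A singular $\bOmega(\cS)$ is a separate case.

\smallskip\noindent
\textbf{Second derivatives \cite{itkin,jain}:} The covariance is extended to
real loads $\mathbf{d}\ge0$ as $\bSigma=(\bOmega_0+\diag\mathbf{d})^{-1}$, with
$\bOmega_0$ non-singular. A Neumann series shows that $\bSigma$ is
non-negative. Differentiating the inverse twice gives
$\partial_u\partial_v\bSigma_{ii}=2\bSigma_{iu}\bSigma_{uv}\bSigma_{vi}\ge0$,
and integration returns to finite differences.

\smallskip\noindent
\textbf{Reduction to noiseless labels \cite[Sec.~1]{jain}:} Each noisy
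observation is attached to the graph as a new leaf, and a noiseless theorem is
applied to the enlarged Gaussian model. Since the full trace would include the
variances of the unobserved leaves, one uses the version for individual
variances \cite[Thm.~8]{kelner}, which needs its own proof.

\subsection{Evaluation}

The second route is the shortest of the three once the supporting results are
counted. Its opening step already uses a shifted matrix and a geometric series,
as in the first equality of \eqref{eqn:series}, but keeps only the sign of the
sum. By keeping the individual terms we finish the proof at that step. The
continuous extension, both derivatives and the integration are replaced by one
inclusion of sets. Singular priors, which include the graph Laplacians that
motivate the theorem, cost nothing extra, because the series diverges exactly
when $f$ is defined to be infinite. Compared with the third route, the counting
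is done once, for the original $n\times n$ matrices, with no auxiliary model.

\section{Conclusion}

This paper showed that the AG-SSL error under Stieltjes regularization is the
total weight of the words that avoid the sampling set. The identity is a
geometric series multiplied out. Monotonicity and the supermodularity theorem
of Chen and Wei can be read from it directly, for regularizers of any rank, and
the guarantee for greedy sampling follows as usual.

\end{document}
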